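# Outlier-Robust Tensor PCA along the Third Mode: Sharp Thresholds for Incoherent Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for outlier-robust tensor PCA concerns corrupted lateral slices. We treat corrupted frontal slices, or frames, which the Fourier transform spreads over every frequency. Let $p$ be the least prime factor of the number $N$ of frames. Assume that the singular subspaces of the Fourier slices satisfy a deterministic incoherence condition with parameter $\varepsilon^{O(1)}$. We prove that one semidefinite program of polynomial size recovers the whole tensor exactly after an adversary replaces up to a $(1-1/p-\varepsilon)/2$ fraction of its frames. Nothing is assumed about the singular values or the outliers. If only a $1/p+\varepsilon$ fraction of the frames is genuine, polynomially many such programs give a list of at most $2/\varepsilon^2$ tensors that contains the clean one to any prescribed accuracy. Both thresholds are optimal.

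For fixed $\varepsilon$, an $n\times n\times N$ tensor with Gaussian factors meets the condition with high probability up to tubal rank $n/\sqrt N$, apart from logarithms. For a product of two Gaussian tensors with $N\le n$ and known rank and scale, the first threshold persists for approximate recovery up to tubal rank of order $n/\log^3 n$.

## 1. Introduction

This paper studies the recovery of a low-rank tensor after whole frames have been replaced. The observation is

$$\mathcal X=\mathcal L+\mathcal E\in\mathbb R^{n_1\times n_2\times N},$$

where $\mathcal L$ has low tubal rank [2] and $\mathcal E$ vanishes outside an unknown set $\Theta$ of frontal slices. An adversary who knows $\mathcal L$ chooses both $\Theta$ and $\mathcal E$. We ask how large $\Theta$ can be.

Zhou and Feng [1] introduced outlier-robust tensor PCA (OR-TPCA) for outliers on lateral slices. They recover the tensor column space and the outlier support, assuming a random support and an unambiguity condition on the outliers. They point out that maliciously corrupted samples cannot be restored. They also remark that their analysis carries over to the other modes, and several of their experiments stack the images along the third mode.

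Transposition does settle the first mode, but the third mode is a different problem. One bad frame can add a full-rank error to every Fourier slice. The clean frames themselves typically have full rank once the tubal rank exceeds $\max(n_1,n_2)/N$. On the other hand, the frames constrain one another, so a destroyed frame may be restorable. We show that it is, and that the limit depends on the arithmetic of $N$.

Other guarantees under the t-SVD concern sparse entries on random [3] or deterministic [4] supports, or corrupted tubes [5]. The matrix form of the lateral problem is outlier pursuit [6]. Missing frames at known positions have been recovered under a different, convolutional notion of rank [7]. We know of no published guarantee for a constant fraction of adversarial frames under the t-SVD.

Our tools have the following origins.

- Converting an identifiability proof into a sum-of-squares algorithm follows [8, 9].
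- Regrouping indices before taking a spectral norm is familiar from [10, 11].
- The minimum-norm device for list decoding comes from [12, 13]. It was applied to matrix subspace recovery in [14], where high accuracy costs an exponent that grows with the accuracy and with the inverse inlier fraction.
- The radius $1-1/p$ also occurs for codes formed by group homomorphisms [15].

With $p$ the least prime factor of $N$, our contributions are these.

1) For incoherent tensors, we obtain exact and noise-stable recovery at every outlier fraction below $(1-1/p)/2$. This limit is $1/4$ for even $N$ and nearly $1/2$ for large prime $N$. The condition number plays no role.
2) For incoherent tensors, we obtain a short list at every outlier fraction below $1-1/p$. The exponent in the running time is an absolute constant.
3) We show that neither threshold can be raised. We verify incoherence for Gaussian factors up to rank about $\min(n_1,n_2)/\sqrt N$. For square Gaussian products with $N\le n_1$ and known rank and scale, we also attain the first threshold with small error at nearly linear rank.

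All proofs are in the Supplementary Material.

## 2. Notations and Preliminaries

### 2.1. Notations

Frames and frequencies are indexed by $\mathbb Z_N$, with $N\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Table 1: Main notations.

| Symbol | Meaning |
|---|---|
| $A^{(t)}$ | Frame $t$ of the tensor $\mathcal A$ |
| $A_k$ | Fourier slice $N^{-1/2}\sum_t e^{-2\pi ikt/N}A^{(t)}$ |
| $g\circ\mathcal A$ | Tensor with frames $g_tA^{(t)}$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Spectral and Frobenius norms |
| $\mathbb E_t$ | Average over $t\in\mathbb Z_N$ |
| $p$ | Least prime factor of $N$ |
| $n_{(1)},\ n_{(2)}$ | $\max(n_1,n_2),\ \min(n_1,n_2)$ |

The t-product $\mathcal A*\mathcal B$ has Fourier slices $\sqrt N A_kB_k$. The tubal rank of $\mathcal A$ is $\max_k\operatorname{rank}A_k$.

### 2.2. Preliminaries

**Definition 2.1 (Incoherence).** Let $(P_k)_{k\in\mathbb Z_N}$ be orthogonal projections on $\mathbb C^n$. Put $\rho=(nN)^{-1}\sum_k\operatorname{tr}P_k$ and $\tilde P_k=P_k-\rho I$. Define block matrices $\Gamma$ and $\Lambda_d$, for $d\in\mathbb Z_N$, by

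$$\Gamma_{ml}=\tilde P_l\tilde P_m\quad(l\ne m),\qquad (\Lambda_d)_{ml}=P_mP_{l+m-d}P_l\quad(l,m\ne d),$$

with all other blocks zero. The family is *$\eta$-incoherent* if

$$N\rho^2\le\eta^2,\qquad\|\Gamma\|\le\eta,\qquad\max_d\|\Lambda_d\|\le\eta.\tag{1}$$

A real tensor $\mathcal L$ is *$\eta$-incoherent* if $L_k=P_kL_k=L_kQ_k$ for all $k$, for two $\eta$-incoherent families $(P_k)$ and $(Q_k)$.

The next condition is designed for higher ranks.

**Definition 2.2 (Spread tensor).** A real tensor $\mathcal L$ is *$(r,\eta)$-spread* if $\|\mathcal L\|_F^2\le rN$ and the following hold.

- There are orthogonal projections with $P_kL_k=L_k$, $\operatorname{tr}P_k\le r$, and $\|P_kP_l\|\le\eta$ for $k\ne l$.
- Every complex vector $x=(x_{lm})_{l\ne m}$ satisfies $\|\sum_{l\ne m}x_{lm}L_lL_m^*\|_F\le\eta\sqrt r\,\|x\|_2$.

The last requirement bounds the spectral norm of an explicit matrix.

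**Definition 2.3 (Pseudo-expectation).** A degree-$d_0$ pseudo-expectation for a system of polynomial equations is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $d_0$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$, and $\tilde{\mathbb E}[fe]=0$ for each equation $e=0$, whenever the degrees permit.

Complex variables are pairs of real variables. We write inequalities as equations using fresh variables. Thus $f\ge0$ becomes $f=s^2$, and $\|M\|\le\eta$ becomes $M^*M+B^*B=\eta^2I$.

## 3. Tensor PCA with Outlier Frames

### 3.1. Formulation

We look for an incoherent tensor that explains many frames:

$$\mathcal Y\text{ is }\eta\text{-incoherent},\qquad w_t^2=w_t,\qquad\mathbb E_tw_t\ge\alpha,\qquad\|w\circ(\mathcal Y-\mathcal X)\|_F^2\le\sigma^2.\tag{2}$$

The unknowns are $\mathcal Y$, the weights $w$, and the projections of Definition 2.1. When $\sigma=0$, the last constraint is written as $w\circ(\mathcal Y-\mathcal X)=0$.

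### 3.2. Optimization

We relax (2) to pseudo-expectations of a sufficiently large absolute degree $d_0$. Finding one is a semidefinite program (SDP) of size $(n_1n_2N)^{O(1)}$. We count such a program as a polynomial-time step and do not track rounding errors. Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Recovery from outlier frames**
>
> **Input:** $\mathcal X$, margin $\varepsilon$, noise level $\sigma$.
> 1. Set $\eta=\varepsilon^{C_0}$ and $\alpha=(1+1/p+\varepsilon)/2$.
> 2. Find any degree-$d_0$ pseudo-expectation for (2).
>
> **Output:** $\hat{\mathcal L}=\tilde{\mathbb E}\mathcal Y$ and $\hat{\mathcal E}=\mathcal X-\hat{\mathcal L}$.

### 3.3. Exact Recovery Guarantees

**Condition on the Clean Data:** Some incoherence is necessary. A tensor whose only nonzero frame has rank one has tubal rank one, and one outlier erases it. All its Fourier slices share their singular vectors. Condition (1) excludes this. It involves only subspaces, so the singular values may be arbitrary.

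**Condition on the Outliers:** Only their number is restricted.

**Main Results:**

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and let $\mathcal L$ be $\varepsilon^{C_0}$-incoherent. Let $\mathcal X=\mathcal L+\mathcal E+\mathcal N$, where $\|\mathcal N\|_F\le\sigma$ and $\mathcal E$ is supported on a set $\Theta$ of frames with*

$$|\Theta|\le\tfrac12\left(1-\tfrac1p-\varepsilon\right)N.\tag{3}$$

*Then the SDP in Algorithm 1 is feasible, and every feasible point gives*

$$\|\hat{\mathcal L}-\mathcal L\|_F\le\varepsilon^{-C_0}\sigma.$$

*In particular, $\sigma=0$ gives $\hat{\mathcal L}=\mathcal L$ and $\hat{\mathcal E}=\mathcal E$.*

The reason for the threshold is as follows. Two explanations of $\mathcal X$ agree on a set of frames of density above $1/p$. Restricting a tensor to this set mixes its Fourier slices, with weights given by the Fourier coefficients of the set. Such a set is too large to lie near one level set of a nontrivial character, so its zeroth coefficient strictly dominates the others. Incoherence then allows each slice to be separated from the mixture.

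**Theorem 2.** *Let $0<\varepsilon,\delta\le1/2$ and $\eta=(\varepsilon\delta)^{C_0}$. Let $\mathcal L$ be $(r,\eta)$-spread, and let $\mathcal X=\mathcal L+\mathcal E$ satisfy (3). Run Algorithm 1 with this $\eta$, with $\sigma=0$, and with "$(r,\eta)$-spread" replacing "$\eta$-incoherent" in (2). Then the SDP is feasible and $\|\hat{\mathcal L}-\mathcal L\|_F^2\le\delta rN$.*

## 4. The List-Decoding Algorithm

Beyond the limit in (3), the data can have several explanations. We now find all of them. Put $\alpha=1/p+\varepsilon$, $\gamma=\alpha\varepsilon$ and $\eta=\varepsilon^{C_0}$. Call an $\eta$-incoherent tensor an *explanation* if it agrees with $\mathcal X$ on at least $\alpha N$ frames.

### 4.1. Sketch of the Algorithm

Let $S(\mathcal C,R)$ be system (2) with $\sigma=0$ and the extra constraint $\|\mathcal Y-\mathcal C\|_F^2\le R^2$. We call it *feasible* if it has a degree-$d_0$ pseudo-expectation. Let $\tau=(t,i,i')$ range over $t\in\mathbb Z_N$ and distinct $i,i'\in\{0,\dots,p-1\}$. Put $w_\tau=w_{t+i}w_{t+i'}$, and write $\mathbb E_\tau$ for the average over $\tau$.

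**(1) Splitting:** Within a ball, we spread the pseudo-expectation as evenly as possible over the pairs $\tau$, and then condition on each pair. The two frames of a pair never lie in one coset of a proper subgroup of $\mathbb Z_N$.

**(2) Pruning:** We keep a separated set of feasible candidates. This bounds the list while its radius is repeatedly halved.

> **Algorithm 2: List decoding**
>
> **Input:** $\mathcal X$, margin $\varepsilon$, accuracy $\delta$.
>
> **Initialize:** the list $\{0\}$ and $R=\|\mathcal X\|_F/\varepsilon$.
>
> **While** $R>\delta$:
> 1. For each listed $\mathcal C$ with $S(\mathcal C,R)$ feasible, minimize $\mathbb E_\tau(\tilde{\mathbb E}w_\tau)^2$ over its pseudo-expectations, to within $\gamma^4/4$.
> 2. Form the candidates $\mathcal Y_\tau=\tilde{\mathbb E}[w_\tau\mathcal Y]/\tilde{\mathbb E}w_\tau$ whenever $\tilde{\mathbb E}w_\tau>0$.
> 3. Discard each candidate for which $S(\mathcal Y_\tau,R/16)$ is infeasible.
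> 4. Replace the list by a maximal $R/4$-separated set of the remaining candidates, and halve $R$.
>
> **Output:** the list.

### 4.2. Guarantees for List Decoding

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $\delta>0$. Every tensor $\mathcal X$ has at most $2/(\alpha\varepsilon)$ explanations. Algorithm 2 returns at most $2/(\alpha\varepsilon)$ tensors, and each explanation is within Frobenius distance $\delta$ of one of them. It solves $O\big(N^3\varepsilon^{-2}\log(2+\|\mathcal X\|_F/(\varepsilon\delta))\big)$ SDPs of polynomial size.*

The margin $\varepsilon$ may depend on the dimensions. For prime $N$, the genuine fraction can therefore tend to zero, provided the incoherence improves accordingly.

## 5. Synthetic Data and Optimality

### 5.1. Gaussian Factors

The synthetic experiments in [1] use $\mathcal A*\mathcal B$, where $\mathcal A\in\mathbb R^{n_1\times r\times N}$ and $\mathcal B\in\mathbb R^{r\times n_2\times N}$ have independent standard Gaussian entries. This model satisfies our conditions.

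**Theorem 4.** *Let $0<\eta\le1$.*

*(a) Suppose that*

$$r\le\frac{c\,\eta^2\,n_{(2)}}{\sqrt N\,\log^4(n_{(1)}N)}.$$

*With probability at least $1-(n_{(1)}N)^{-10}$, the tensor $\mathcal A*\mathcal K*\mathcal B$ is $\eta$-incoherent for every $\mathcal K\in\mathbb R^{r\times r\times N}$.*

*(b) Suppose that $n_1=n_2=n\ge N$ and $r\le c\eta^2n/\log^3n$. With probability at least $1-n^{-10}$, the tensor $\mathcal A*\mathcal B/(2n\sqrt N)$ is $(r,\eta)$-spread, and each of its Fourier slices has $r$ singular values in $[1/4,1]$.*

In case (b), Theorem 2 gives relative squared error at most $16\delta$.

For a comparison of ranks, the column-incoherence parameter $\mu_1$ of [1] is at least $N$, because $\sum_i\|\mathcal V^**\mathring{\mathbf e}_i\|_F^2=r$ in their notation. Their lateral guarantee thus requires $r=O(n_2/(N\log n_{(1)}))$.

### 5.2. Optimality of the Thresholds

**Theorem 5.** *(a) Let $\eta\le c$, and let $\mathcal L$ be $\eta$-incoherent or $(r,\eta)$-spread. There is a tensor $\mathcal L'$ with the same property that agrees with $\mathcal L$ on $N/p$ frames and satisfies*

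$$\|\mathcal L-\mathcal L'\|_F^2\ge\sum_{p\nmid k}\|L_k\|_F^2.$$

*Hence some $\mathcal X$ arises from each of them by changing at most $\lceil(1-1/p)N/2\rceil$ frames.*

*(b) Under the hypothesis of Theorem 4(a), with probability at least $1-2(n_{(1)}N)^{-10}$, at least $2^{N/4-2}$ distinct $\eta$-incoherent tensors agree with $\mathcal A*\mathcal B$ on $N/p$ frames.*

For Gaussian products, the lower bound in (a) is a constant fraction of $\|\mathcal L\|_F^2$ with high probability. Both obstructions therefore affect typical data and apply to every algorithm.

## 6. Conclusions

For incoherent tensors with adversarial frames, unique recovery has threshold $(1-1/p)/2$ and list recovery has threshold $1-1/p$. Both are approached by SDPs of polynomial size.

The constants $d_0$ and $C_0$ are large, and we make no claim of practical speed. For Gaussian tensors with rank between about $n/\sqrt N$ and $n/\log^3n$, we prove only approximate recovery, and only when $N\le n$. Exact recovery in that range is left open.

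# Supplementary Material

## A. Conventions

We identify a tensor with its tuple of Fourier slices. Write $|u|$ for the Euclidean norm of a vector, matrix or tuple, and put $Pu=(P_ku_k)_k$ and $uQ=(u_kQ_k)_k$. Inner products are conjugate-linear in the first argument. We assume $\eta\le1$.

An inequality $f\ge f'$ is *derivable* from a system if $f-f'$ is a sum of squares plus a polynomial combination of its equations, with all degrees bounded by an absolute constant. For large enough $d_0$, pseudo-expectations respect every inequality derived below. We use four rules.

1. Derivable inequalities $f\ge0$ can be added and multiplied. They survive substitution of polynomials of bounded degree.
2. Cauchy–Schwarz is derivable. So is $2\operatorname{Re}\langle u,v\rangle\le\lambda|u|^2+|v|^2/\lambda$ for a constant $\lambda>0$.
3. For a constant $\lambda>0$, the inequality $f^2\le\lambda^2$ yields $f\le\lambda$. Indeed, $2\lambda(\lambda-f)=(\lambda-f)^2+\lambda^2-f^2$.
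4. A true inequality in a bounded number of Boolean variables is derivable.

Evaluation at a solution is a pseudo-expectation. So is the product of two pseudo-expectations in disjoint variables, since Kronecker products preserve positive semidefiniteness.

## B. The Identifiability Inequality

**In this section, hypotheses and conclusions are statements of derivability.** The entries of $g,P,Q,a,b$ are polynomials of bounded degree. The numbers $x,\mu,\eta,\xi$ are constants.

Let $g_t^2=g_t$. Define

$$h_j=\mathbb E_t\,g_te^{-2\pi ijt/N},\qquad\beta=h_0,\qquad\Phi=\Phi(g)=\mathbb E_\tau g_\tau.$$

Then $|h|^2=\beta$, $\ 0\le\Phi\le\beta\le1$, and

$$(g\circ u)_k=\sum_lh_{k-l}u_l,\qquad|g\circ u|^2=\langle u,g\circ u\rangle\le|u|^2.$$

**Lemma 1.** *We have $(p-1)\Phi\ge\beta(p\beta-1)$. For $j\ne0$ and $0<x\le1/2$,*

$$|h_j|^2\le\beta^2-\Psi+24x^3,\qquad\text{where }\Psi=4x^2\beta\Phi.$$

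*Proof.* Put $s_t=g_t+\dots+g_{t+p-1}$. Then $p(p-1)\Phi=\mathbb E_t(s_t^2-s_t)\ge p^2\beta^2-p\beta$.

Call $t,t'$ *far* if $j(t-t')/N$ is at distance at least $x$ from $\mathbb Z$. Put $W=\mathbb E_{t,t'}g_tg_{t'}1_{\rm far}$. Then

$$\beta^2-|h_j|^2=\mathbb E_{t,t'}\,g_tg_{t'}\big(1-\cos(2\pi j(t-t')/N)\big)\ge8x^2W.$$

Let $M$ be the order of $j$ in $\mathbb Z_N$. If $M>1/x$, the fraction of pairs that are not far is at most $2x+1/M\le3x$. Hence $W\ge\beta^2-3x$.

If $M\le1/x$, then $t,t'$ are far whenever $j(t-t')\ne0$. For distinct $i,i'\in\{0,\dots,p-1\}$, the difference $i-i'$ is a unit modulo $N$. So each $t'$ is far from at least one of $t+i$ and $t+i'$. Bound $g_{t+i}g_{t+i'}g_{t'}$ by the corresponding product of two factors and average. This gives $\beta\Phi\le2W$.

In both cases $W\ge\beta\Phi/2-3x$. ∎

**Lemma 2.** *Suppose that $\|P_kP_l\|\le\mu$ for $k\ne l$, and that $|b|^2\le1$. Put*

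$$F=\sum_{k\ne l}|h_{k-l}|^2|P_kb_l|^2,\qquad G=\beta^2|b|^2-F.$$

*Then $\beta^2\Psi|b|^2\le(\beta^2+\Psi)G+24x^3+\mu$.*

*Proof.* Let $S_l=\sum_{j\ne0}|h_j|^2P_{l+j}$, so that $F=\sum_l\langle b_l,S_lb_l\rangle\le1$. Expand $|S_lb_l|^2$. Apply Lemma 1 to the diagonal terms and the bound $\mu$ to the others. This gives

$$\sum_l|S_lb_l|^2\le(\beta^2-\Psi)F+24x^3+\mu.$$

Therefore

$$0\le\sum_l|S_lb_l-\beta^2b_l|^2\le\beta^4|b|^2-(\beta^2+\Psi)F+24x^3+\mu.$$

Substitute $F=\beta^2|b|^2-G$. ∎

For the rest of this section, $P$ and $Q$ are $\eta$-incoherent families. No relation between them is assumed.

**Lemma 3.** *If $|a|^2\le1$ and either $a=Pa$ or $a=aQ$, then $\pm\big(|g\circ a|^2-\beta|a|^2\big)\le\sqrt\eta$.*

*Proof.* Let $a=Pa$. Put $v^d_l=\overline{h_{l-d}}\,a_l$ for $l\ne d$, and $v^d_d=0$. The substitution $d=l+m-k$ gives

$$|P(g\circ a)-\beta a|^2=\sum_k\sum_{l,m\ne k}\overline{h_{k-m}}\,h_{k-l}\langle a_m,P_ka_l\rangle=\sum_d\langle v^d,\Lambda_dv^d\rangle\le\eta|h|^2|a|^2\le\eta.$$

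Now take the inner product of $P(g\circ a)-\beta a$ with $a$. If $a=aQ$, apply the same computation to the matrices $a_k^*$ and the coefficients $\overline{h_j}$. ∎

**Lemma 4.** *For a real vector $y$, put $S(y)=\sum_ly_lP_l$. Then $|S(y)u|^2\le C|y|^2|u|^2$ for every matrix $u$. If $y,y'$ are supported on fixed disjoint sets, then*

$$|S(y)S(y')u|^2\le C\eta^2|y|^2|y'|^2|u|^2.$$

*In particular, $\|P_kP_l\|\le C\eta$ for $k\ne l$. The same statements hold for $Q$ acting on the right.*

*Proof.* Write $\tilde S(y)=\sum_ly_l\tilde P_l$. The definition of $\Gamma$ gives

$$\sum_{l\ne m}y_ly'_m\tilde P_l\tilde P_mu=\sum_my'_m\big(\Gamma(y\otimes u)\big)_m.$$

The squared norm of the right side is at most $\eta^2|y|^2|y'|^2|u|^2$. Also,

$$|\tilde S(y)u|^2=\sum_ly_l^2|\tilde P_lu|^2+\langle y\otimes u,\Gamma(y\otimes u)\rangle\le C|y|^2|u|^2.$$

This proves both bounds for $\tilde S$. They pass to $S$, because $S(y)-\tilde S(y)=\rho(\sum_ly_l)I$ and $\rho^2(\sum_ly_l)^2\le\eta^2|y|^2$. ∎

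The next lemma controls the interaction between the column spaces of one tensor and the row spaces of another.

**Lemma 5.** *If $b=bQ$ and $|b|^2\le1$, then*

$$|P(g\circ b)|^2\le\sum_{k,l}|h_{k-l}|^2|P_kb_l|^2+C\eta^{1/16}.$$

*Proof.* Fix $J\subseteq\mathbb Z_N$, and let $b^J$ keep only the slices indexed by $J$. For a tuple $u=Pu$ with $|u|^2\le C$, define

$$y(u,J)_j=\sum_{l\in J}|u_{l+j}Q_l|^2,\qquad T(u,J)_k=\sum_{l\in J}y(u,J)_{k-l}\,Q_l.$$

Abbreviating these to $y$ and $T$, we have

$$|y|^2=\langle u,uT\rangle.\tag{4}$$

Lemma 4 gives $|uT|^2\le C|y|^2$. By rule 2, $|y|^2\le C+|y|^2/2$, so $|y|^2\le C$. The same argument on the left shows that the vector $z_j=\sum_l|P_{l+j}b_l|^2$ has $|z|^2\le C$.

Since $u=Pu$ and $b=bQ$,

$$\langle u,g\circ b^J\rangle=\sum_jh_j\sum_{l\in J}\langle u_{l+j}Q_l,\ P_{l+j}b_l\rangle.$$

Its squared modulus is at most $\sum_jy_jz_j$. Hence

$$|\langle u,g\circ b^J\rangle|^4\le C|y(u,J)|^2.\tag{5}$$

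Now choose $u=P(g\circ b^{J^c})$, with $y=y(u,J)$ and $T=T(u,J)$. Put $u'=uT$, so that $u'=Pu'$ and $|u'|^2\le C$. Let $y'=y(u',J^c)$ and $T'=T(u',J^c)$.

The sums $T_k$ and $T'_k$ use disjoint sets of projections. By (4) and Lemma 4,

$$|y'|^2=\langle u',uTT'\rangle\le C\eta.$$

Equation (4) also gives $|y|^2=\langle u',u\rangle=\langle u',g\circ b^{J^c}\rangle$. Applying (5) to $(u',J^c)$ yields $|y|^8\le C\eta$. Applying (5) to $(u,J)$ and using rule 3 then yields

$$\operatorname{Re}\big\langle P(g\circ b^{J^c}),\,P(g\circ b^J)\big\rangle\le C\eta^{1/16}.$$

Average over all $J$. The left side becomes one quarter of the sum of the terms in $|P(g\circ b)|^2$ that involve two different slices of $b$. ∎

**Proposition 6.** *There is an absolute constant $C_1$ with the following property. Let $0<\xi\le1/2$ and $\eta\le\xi^{C_1}$. If $a=Pa$, $b=bQ$, $Pb=0$ and $|a+b|^2\le1$, then*

$$\Phi(g)\,|a+b|^2\le\xi+\xi^{-C_1}|g\circ(a+b)|^2.$$

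*Proof.* Put $D=|a+b|^2=|a|^2+|b|^2$, $\ Z=|g\circ(a+b)|^2$ and $u=P(g\circ b)$. Lemma 3 gives

$$Z\ge\beta D+2\operatorname{Re}\langle a,u\rangle-2\sqrt\eta.$$

Multiply by $\beta$ and use $2\operatorname{Re}\langle\beta a,u\rangle\ge-\beta^2|a|^2-|u|^2$. By Lemma 5 and $Pb=0$,

$$Z\ge\beta^2|b|^2-|u|^2-2\sqrt\eta\ge G-C\eta^{1/16}.$$

Since $0\le\beta^2+\Psi\le2$, Lemma 2 with $\mu=C\eta$ gives

$$4x^2\beta^3\Phi|b|^2\le2Z+24x^3+C\eta^{1/16}.$$

Lemma 3 also gives $\beta|a|^2\le2Z+2\beta|b|^2+3\sqrt\eta$. Multiply this by $\beta^2\Phi$ and combine the two bounds:

$$\Phi^4D\le\beta^3\Phi D\le Cx+Cx^{-2}(Z+\eta^{1/16}).$$

The polynomial $1-s+s^4$ is a sum of squares, so $\Phi\le\xi/2+8\xi^{-3}\Phi^4$. Take $x=c\xi^4$ with $c$ small, and then take $C_1$ large. ∎

If $Y=PY$ and $Y'=Y'Q$, then $\Delta=Y-Y'$ has the required splitting:

$$a=P\Delta,\qquad b=(I-P)\Delta=-(I-P)Y'.\tag{6}$$

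## C. Proofs of the Recovery Theorems

### C.1. Proof of Theorem 1

Let $w^\star$ be the indicator of $\Theta^c$. The pair $(\mathcal L,w^\star)$ solves (2), so the SDP is feasible.

Put $g=ww^\star$, $\Delta=Y-L$ and $D=|\Delta|^2$. Since $g_t\ge w_t+w^\star_t-1$, we derive $\beta\ge1/p+\varepsilon$. Lemma 1 then gives $\Phi\ge\varepsilon^2$. The data constraint gives $|g\circ\Delta|^2\le4\sigma^2$.

Let $P$ be the left family of the variable $Y$, and let $Q$ be the right family of $L$. Put $\xi=\varepsilon^2/2$ and $K=\xi^{-C_1}$. Adjoin a tuple of new variables $v$ and the equation $|v|^2=1$. Write $\Pi v=Pv+(I-P)vQ$. Proposition 6 derives

$$H(v):=\xi|v|^2+K|g\circ\Pi v|^2-\Phi|\Pi v|^2\ge0.$$

We now remove the equation $|v|^2=1$. Average the certificate over $v\mapsto-v$. Every squared polynomial can then be taken even or odd in $v$, and every multiplier even. Substitute $v/|v|$ for $v$, and multiply by $|v|^{2m+2}$ for a large odd absolute constant $m$. The sphere term vanishes. The multipliers become polynomials, and each square becomes a square or $|v|^2$ times a square. Thus $|v|^{2m}H(v)\ge0$ is derivable from (2) alone.

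Substitute $v=\Delta$. By (6), $\Pi\Delta=\Delta$, so we derive

$$D^{m+1}\le\kappa D^m,\qquad\kappa=4K\sigma^2/\xi.$$

The moments $M_i=\tilde{\mathbb E}D^i$ satisfy $M_i^2\le M_{i-1}M_{i+1}$, because $D$ is a sum of squares. Either $M_1=0$, or they are all positive and $M_1\le M_{m+1}/M_m\le\kappa$. Finally, $|\tilde{\mathbb E}Y-L|^2\le M_1$. ∎

### C.2. Proof of Theorem 2

Feasibility is as above. With the same $g$, we derive $\beta\ge\varepsilon$ and $\Phi\ge\varepsilon^2$. Divide $Y$ and $L$ by $\sqrt{rN}$, so that $|Y|^2,|L|^2\le1$. Let $P,P'$ be their families, and put $z=g\circ Y=g\circ L$. Write $f\approx f'$ if $\pm(f-f')\le C\sqrt\eta$ is derivable.

For $U\in\{Y,L\}$ and $R\in\{P,P'\}$, we have

$$\pm\Big(|R(g\circ U)|^2-\sum_{k,l}|h_{k-l}|^2|R_kU_l|^2\Big)\le\eta.\tag{7}$$

Indeed, the discrepancy at frequency $k$ is the inner product of $R_k$ with $\sum_{l\ne m}h_{k-l}\overline{h_{k-m}}U_lU_m^*$. These matrices have squared norms at most $r$ and $\eta^2/(rN^2)$.

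The same argument applies with $h_0$ replaced by zero. Together with the pairwise bound in Definition 2.2, it gives

$$|Pz-\beta Y|^2\le2\eta,\qquad|P'z-\beta L|^2\le2\eta.\tag{8}$$

Put $b=(I-P)L$ and $b'=(I-P')Y$. Let $G,G'$ be the quantities of Lemma 2 for $(P,b)$ and $(P',b')$. For $k\ne l$, the numbers $|P_kL_l|^2$ and $|P_kb_l|^2$ differ by at most $C\eta|L_l|^2$. Hence (7) and (8) give

$$\beta^2|Y|^2\approx|Pz|^2\approx\beta^2|PL|^2+\sum_{k\ne l}|h_{k-l}|^2|P_kb_l|^2=\beta^2|L|^2-G.$$

Symmetrically, $\beta^2|L|^2\approx\beta^2|Y|^2-G'$. So $G+G'\le C\sqrt\eta$. Add the two instances of Lemma 2, with $x=\eta^{1/6}$. This gives

$$|b|^2+|b'|^2\le\kappa^2:=C\varepsilon^{-5}\eta^{1/6}.$$

By (8) and $|z|^2\le1$,

$$\beta|L|^2\approx\operatorname{Re}\langle L,z\rangle=\operatorname{Re}\langle L,Pz\rangle+\operatorname{Re}\langle b,z\rangle\le\beta\operatorname{Re}\langle L,Y\rangle+C\kappa.$$

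Add the symmetric inequality to obtain $\varepsilon|Y-L|^2\le C\kappa$. For large $C_0$, this yields $|Y-L|^2\le\delta$. Apply $\tilde{\mathbb E}$ and undo the scaling. ∎

### C.3. Proof of Theorem 3

Take $\xi=2^{-11}\gamma^2$ in Proposition 6. To each pseudo-expectation attach the function $\phi(\tau)=\tilde{\mathbb E}w_\tau\in[0,1]$. Lemma 1 gives $\mathbb E_\tau\phi\ge\gamma$. Note that $\Phi(ww')=\mathbb E_\tau w_\tau w'_\tau$.

**The list stays short.** Let $\mathcal C_1,\dots,\mathcal C_M$ be the centers kept in one round. Choose pseudo-expectations for the systems $S(\mathcal C_i,R/16)$, with functions $\phi_i$.

Take the product of two of them, whose centers are at distance $s\ge R/4$. For $\Delta=Y-Y'$, we derive $(ww')\circ\Delta=0$ and $s^2/4\le|\Delta|^2\le4s^2$. Apply Proposition 6 to $\Delta/(2s)$, using (6). This gives $\mathbb E_\tau\phi_i\phi_j\le16\xi$ for $i\ne j$.

Put $\Sigma=\sum_i\mathbb E_\tau\phi_i\ge M\gamma$. The usual argument for the Johnson bound gives

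$$\Sigma^2\le\mathbb E_\tau\Big(\sum_i\phi_i\Big)^2\le\Sigma+16\xi M^2\le\Sigma+\Sigma^2/2.$$

Thus $M\le2/\gamma$. Evaluations at distinct explanations obey the same inequalities, so there are at most $2/\gamma$ explanations.

**No explanation is lost.** Let $L$ be an explanation, with agreement indicator $w^\star$. Lemma 3 gives $(\alpha-\sqrt\eta)|L|^2\le|X|^2$. So $L$ lies in the initial ball.

Suppose that $L$ is within $R$ of a listed center. The attainable functions $\phi$ for this center form a convex set containing $\tau\mapsto w^\star_\tau$. Let $\phi_0$ have least norm in its closure. Then

$$\mathbb E_\tau\phi_0w_\tau^\star\ge\mathbb E_\tau\phi_0^2\ge\gamma^2.$$

The computed $\phi$ has $\mathbb E_\tau(\phi-\phi_0)^2\le\gamma^4/4$, so $\mathbb E_\tau\phi\,w^\star_\tau\ge\gamma^2/2$. Proposition 6, applied to $(Y-L)/(2R)$, gives

$$\mathbb E_\tau\,w^\star_\tau\,\tilde{\mathbb E}\big[w_\tau|Y-L|^2\big]\le4\xi R^2.$$

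Consequently some $\tau$ with $\phi(\tau)>0$ satisfies

$$|Y_\tau-L|^2\le\frac{\tilde{\mathbb E}[w_\tau|Y-L|^2]}{\tilde{\mathbb E}w_\tau}\le\frac{8\xi R^2}{\gamma^2}=\frac{R^2}{256}.$$

This candidate survives step 3, because $L$ solves its system. After step 4, some center is within $R/16+R/4<R/2$ of $L$. Induction proves the accuracy claim. Each center produces at most $Np^2\le N^3$ candidates, which gives the number of SDPs. ∎

## D. Proof of Theorem 4

Let $q=C\log(n_{(1)}N)$ with $C$ large, and write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. We use [16, Theorem A.1], extended to the following form by symmetrization and dilation. Let $Z_i$ be independent matrices of dimensions at most $e^{q/4}$, and put $Z_{\max}=\max_i\|Z_i\|$. If $Z_i\succeq0$, then

$$\Big\|\sum Z_i\Big\|_q\le C\Big\|\sum\mathbb EZ_i\Big\|+Cq\|Z_{\max}\|_q.\tag{9}$$

If $\mathbb EZ_i=0$, then

$$\Big\|\sum Z_i\Big\|_q\le C\sqrt q\,\Big(\Big\|\sum\mathbb EZ_iZ_i^*\Big\|+\Big\|\sum\mathbb EZ_i^*Z_i\Big\|\Big)^{1/2}+Cq\|Z_{\max}\|_q.\tag{10}$$

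By Markov's inequality, each moment bound holds up to a factor $e$ outside an event of probability $e^{-q}$. A union bound then gives the stated probabilities.

### D.1. Basic estimates

Let $P_k$ project onto the range of $A_k$, and put $n=n_1$ and $\rho=r/n$. The row projections $Q_k$ of $B_k$ are treated identically. Either hypothesis implies $N\le n^2$.

Each $P_k$ is Haar distributed, over $\mathbb R$ if $k=-k$ and over $\mathbb C$ otherwise. Different classes $\{k,-k\}$ are independent. We always split a sum over frequencies into two sums of independent terms before applying (9) or (10). Below, $J$ is a random union of classes, each included independently with probability $1/2$.

For $k\ne l$, we can write $[A_k,A_l]=GW$. Here $G$ is a real standard Gaussian matrix with at most $4r$ columns, and $W^*W=I$. With probability at least $1-2e^{-s^2/2}$, the singular values of $G$ lie within $2\sqrt r+s$ of $\sqrt n$ [17]. Put $\mu=\max_{k\ne l}\|P_kP_l\|$. A union bound and (9), respectively, give

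$$\|\mu\|_{2q}\le C\sqrt{q\rho},\qquad\Big\|\sum_kP_k\Big\|_q\le C(N\rho+q).\tag{11}$$

Conjugation acts irreducibly on traceless Hermitian matrices, and on traceless real symmetric matrices. Both spaces have dimension at least $n^2/2$, and $|\tilde P_k|^2\le r$. Therefore every matrix $M$ satisfies

$$\mathbb E|\langle M,\tilde P_k\rangle|^2\le Crn^{-2}|M|^2.\tag{12}$$

Put $H=\sum_k\operatorname{vec}(\tilde P_k)\operatorname{vec}(\tilde P_k)^*$. Equations (9) and (12) give $\|H\|_q\le Cqr$.

### D.2. Part (a)

**The matrix $\Gamma$.** The blocks with $l=-m$ contribute norm at most $\mu+3\rho$. The rest equals $4\mathbb E_J\Gamma^J$, where $\Gamma^J$ keeps the blocks with $l\in J$ and $m\notin J$.

Fix $J$ and condition on the projections indexed by $J$. The block rows $Z_m=[\tilde P_l\tilde P_m]_{l\in J}$ have mean zero. Since $P_lP_mP_l\preceq\mu^2P_l$,

$$\|Z_m\|\le\mu\Big\|\sum_lP_l\Big\|^{1/2}+3\rho\sqrt N.$$

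The rows are disjoint, so the first variance in (10) is at most the conditional expectation of $Z_{\max}^2$. For the second variance, apply (12) to each coordinate of $Z_mx$:

$$\mathbb E\Big|\sum_l\tilde P_l\tilde P_mx_l\Big|^2\le\frac{Cr}{n^2}\Big|\sum_lx_l\otimes\tilde P_l\Big|^2\le\frac{Cr}{n^2}\|H\|\,|x|^2.$$

Sum over $m$, apply (10), and remove the conditioning. With (11), this gives

$$\|\Gamma\|_q\le Cq^2(\rho\sqrt N+\sqrt\rho).$$

**The matrices $\Lambda_d$.** Put $s=l+m-d$, which differs from $l$ and $m$, and write $P_s=\rho I+\tilde P_s$. The first part contributes norm at most $\rho\|\sum_kP_k\|$. Each remaining block $P_m\tilde P_sP_l$ has norm at most $\mu^2+\rho$.

Blocks for which two of $l,m,s$ share a class occur at most five times in each row and column. They contribute at most $5(\mu^2+\rho)$. The rest equals $8\mathbb E_J\Lambda^J$, where $\Lambda^J$ keeps the remaining blocks with $l,m\in J$ and $s\notin J$.

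Condition as before. For fixed $s$, these blocks form a mean-zero matrix with at most one block in each row and column. Its norm is at most $\mu^2+\rho$. Equations (10) and (11), together with $\rho\sqrt N\le1$, give

$$\|\Lambda_d\|_q\le Cq^2\rho\sqrt N.$$

The rank hypothesis now yields (1). The same families serve for every core $\mathcal K$. ∎

### D.3. Part (b)

Write $L_k=A_kB_k/(2n)=U_kM_k$, where $U_k$ is the Haar isometry in the polar decomposition of $A_k$. The $U_k$ are independent of the $M_k$. The Gaussian estimates above give the singular value claim and $\mu\le\eta$. They also give

$$\|M_lM_m^*\|\le\nu:=C\sqrt{q\rho}\qquad(l\ne m)$$

with the required probability. Condition on such $M_k$.

Let $T$ have the columns $z_{lm}=\operatorname{vec}(U_lM_lM_m^*U_m^*)$ for $l\ne m$. Each has squared norm at most $r\nu^2$. We must show that $\|T\|\le\eta\sqrt r$.

A column with $m=-l$ represents a complex symmetric matrix. Its law is invariant under the irreducible unitary action $K\mapsto VKV^{\mathsf T}$, so $\mathbb Ezz^*\preceq2r\nu^2n^{-2}I$. By (9), these columns contribute at most $Cqr\nu^2$ to $\|TT^*\|_q$.

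The other columns form $4\mathbb E_JT^J$, where $T^J$ keeps $l\in J$ and $m\notin J$. Write

$$T^J(T^J)^*=\sum_{l\in J}W_l,\qquad W_l=\sum_{m\notin J}z_{lm}z_{lm}^*.$$

Given $U_l$, the terms of $W_l$ have expectation at most $(\nu^2/n)I$. Since $N\le n$, (9) gives $\|W_l\|_q\le Cqr\nu^2$. Taking the maximum over $l$ costs a factor $N^{1/q}\le e$.

Given $(U_m)_{m\notin J}$, every matrix $K$ satisfies

$$\mathbb E|\langle\operatorname{vec}K,z_{lm}\rangle|^2\le\nu^2|KP_m|^2/n.$$

Thus the conditional mean of $\sum_lW_l$ has norm at most $\nu^2\|\sum_mP_m\|$. Another application of (9), together with (11), gives $\|T\|_q\le Cq\nu\sqrt r$. This suffices when $\rho\le c\eta^2/q^3$. ∎

## E. Proof of Theorem 5

Call a permutation $\pi$ of $\mathbb Z_N$ *admissible* if $\pi(-k)=-\pi(k)$ and $\pi(k)\equiv k\pmod{N/p}$ for all $k$. The tensor $\mathcal L^\pi$ with slices $L_{\pi(k)}$ is real. When $p\mid t$, the phase of frequency $k$ at frame $t$ depends only on $k$ modulo $N/p$. Hence $\mathcal L^\pi$ agrees with $\mathcal L$ on these $N/p$ frames.

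**(a)** If $p=2$, take $\pi(k)=k+N/2$. If $p$ is odd, consider $u=1+iN/p$ for $1\le i<p$. All these numbers are coprime to $N/p$, and at most one is divisible by $p$. Choose one that is a unit modulo $N$, and take $\pi(k)=uk$.

In both cases $\pi$ is admissible and moves every $k$ with $p\nmid k$. It is affine, so it preserves Definitions 2.1 and 2.2. For small $\eta$, Lemma 4 or Definition 2.2 gives $\|P_kP_l\|\le1/2$ for $k\ne l$. Every moved frequency therefore satisfies

$$|L_k-L_{\pi(k)}|^2\ge\tfrac12\big(|L_k|^2+|L_{\pi(k)}|^2\big).$$

Summing proves the distance bound for $\mathcal L'=\mathcal L^\pi$. To form $\mathcal X$, divide the frames on which the two tensors differ as evenly as possible between them.

**(b)** Each pair of distinct opposite classes modulo $N/p$ can be permuted admissibly in $p!\ge2^{p-1}$ ways. For $p=2$, there are at least $N/4-1$ such pairs. For odd $p$, there are $(N/p-1)/2$, and the zero class allows a further $2^{(p-1)/2}$ sign changes. So there are at least $2^{N/4-1}$ admissible permutations.

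Each preserves the law of $\mathcal A*\mathcal B$, and the resulting tensors are almost surely distinct. By Theorem 4(a) and Markov's inequality, at least half of them are $\eta$-incoherent with the stated probability. ∎
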